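# THE LARGEST INDEX OF SEMIDEFINITE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We consider generalized equations with a $p\times p$ semidefinite constraint, at a solution where the homogeneous linearized equations have only the zero solution. This is Shapiro's condition for upper Lipschitz stability. We determine the largest absolute value of the topological index of such a solution up to a factor $2^{O(p)}$; it equals $(\pi/2)^{p^2/2+o(p^2)}$. Hence there are variational inequalities in which an upper Lipschitz stable solution splits into at least this many solutions under almost every small constant perturbation. For optimality systems with odd $p$, we obtain the lower bound $(\pi/2)^{p^2/8+o(p^2)}$.

## 1. Introduction

This paper concerns the parameterized generalized equations

$$F(x,u)+D_xG(x,u)^*\lambda=0,\qquad \lambda\in N_K(G(x,u)). \tag{1.1}$$

Here $K=\mathcal S^p_+$ is the positive-semidefinite cone in the space $\mathcal S^p$ of real symmetric $p\times p$ matrices, $x$ and $u$ are finite-dimensional, $F$ is of class $C^1$, and $G$ is of class $C^2$. Let $(x_0,\lambda_0)$ be a solution for $u=u_0$, and put

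$$y_0:=G(x_0,u_0),\qquad B:=D_xG(x_0,u_0),\qquad C:=D_x[F+(D_xG)^*\lambda_0](x_0,u_0).$$

Shapiro [15] derived a linearization of (1.1) that includes the curvature of $K$. Its homogeneous form is

$$Ch+B^*(\zeta+SBh)=0,\qquad \zeta\in N_{\mathcal K}(Bh), \tag{1.2}$$

where $\mathcal K:=T_K(y_0)\cap\lambda_0^\perp$. The self-adjoint operator $S$ represents the sigma term: $\langle y,Sy\rangle=-\sigma(\lambda_0,T_K^2(y_0,y))$ for $y\in\mathcal K$. By [15, Theorem 5.1], nearby solutions of (1.1) are within $O(\|u-u_0\|)$ of $(x_0,\lambda_0)$ under the condition

**(U)** *the only solution of (1.2) is $(h,\zeta)=(0,0)$.*

If strict complementarity also holds, these solutions form one smooth branch. Without it, solutions may fail to exist [15, Remark 4.1]. We ask how far the single-branch description can fail in the opposite direction: how many branches can be forced on almost every perturbation at once?

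The invariant that forces branches is the topological index, $\operatorname{ind}$, of the solution (Definition 2.1). Under (U) it depends only on the linearization, and it equals the signed number of solutions of a generically perturbed problem. Let

$$k:=p-\operatorname{rank}y_0-\operatorname{rank}\lambda_0$$

measure the failure of strict complementarity. We use explicit integers $\Psi_0,\Psi_1,\dots=1,2,6,28,204,\dots$, which satisfy $\Psi_p=(\pi/2)^{p^2/2+o(p^2)}$. Condition (U) implies $|\operatorname{ind}|\le\Psi_k$, whatever the number of variables.

Our main result, Theorem 5.1, is a nearly matching construction. For $p\ge2$, every integer between $0$ and $32^{-p}p^{-3}\Psi_p$ occurs as $|\operatorname{ind}|$ for a linear variational inequality over $\mathcal S^p_+$ satisfying (U). The operator in this construction need not be self-adjoint. Theorem 5.2 gives a weaker bound for optimality systems.

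For $p$ scalar inequalities the index is at most $2^p$ in absolute value, because the linearization has at most $2^p$ linear pieces. Its largest value was studied by Morris [12]; see [8] for its role in stability theory. For the semidefinite cone, we know of no published lower bound growing faster than exponentially in $p$. The numbers $\Psi_p$ come from the algebraic degree of semidefinite programming [9, 13], which is known to reach $2^{\Omega(p^2)}$ [5]. That degree counts complex solutions. A large index requires solutions that are real and semidefinite and whose signs do not cancel.

The construction has two steps. First, we degenerate the complementarity condition to coordinate subspaces labeled by lattice paths. Such paths occur in Conca's work on symmetric minors [4]. Counting real solutions by degeneration follows the method of Viro and Sturmfels [17], and signed counts of this kind appear in [16]. Second, we choose the equations so that the value of one linear function controls the signs of a large family of solutions. Cutting the solution set by a level of that function prevents cancellation. Such a cut is used in Khovanskii's examples of polynomial vector fields with large index [11].

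We write $Z_+$ for the projection of a symmetric matrix $Z$ onto the semidefinite cone, $Z_-:=Z_+-Z$, and $\iota(Z):=(Z_+,Z_-)$. The mapping $\iota$ is Lipschitz and is smooth at nonsingular matrices. It is a bijection onto the set of pairs $X,Y\succeq0$ with $XY=0$. We put $[n]:=\{1,\dots,n\}$ and $N:=n(n+1)/2$. All real vector spaces carry fixed orientations, and $\deg$ denotes the Brouwer degree.

## 2. Index and Strict Complementarity

The substitution $Z=G(x,u_0)+\lambda$ identifies the solutions of the unperturbed equations with the zeros of

$$H(x,Z):=\bigl(F(x,u_0)-D_xG(x,u_0)^*Z_-,\ G(x,u_0)-Z_+\bigr).$$

Let $Z_0:=y_0+\lambda_0$, and let $y(W)$ be the directional derivative of $Z\mapsto Z_+$ at $Z_0$ in the direction $W$. We use two known descriptions of it. By [2, Theorem 7.2], $y(W)$ is the minimizer of the convex problem

$$\min_{y\in\mathcal K}\ \|y-W\|^2+\langle y,Sy\rangle .$$

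By [18], if the $k$ columns of $E$ form an orthonormal basis of $\ker Z_0$, then

$$y(W)=E(E^TWE)_+E^T+\text{a linear function of }W. \tag{2.1}$$

The directional derivative of $H$ at $(x_0,Z_0)$ is

$$H'(h,W)=\bigl(Ch+B^*(W-y(W)),\ Bh-y(W)\bigr).$$

The first description shows that the substitution $W=\zeta+Bh+SBh$ identifies the zeros of $H'$ with the solutions of (1.2). Thus (U) says that $H'$ vanishes only at the origin. Since $H$ is locally Lipschitz,

$$H(x_0+h,Z_0+W)=H'(h,W)+o(\|(h,W)\|).$$

Under (U), the zero $(x_0,Z_0)$ is therefore isolated, and its local degree equals $\deg H'$.

**Definition 2.1.** Under (U), the *index* of $(x_0,\lambda_0)$ is $\operatorname{ind}:=\deg H'$.

For a linear mapping $\Lambda:\mathcal S^n\times\mathcal S^n\to\mathbb R^N$, put $\Phi_\Lambda:=\Lambda\circ\iota$. We call $\Lambda$ *proper* if $\Phi_\Lambda$ vanishes only at zero. Properness and $\deg\Phi_\Lambda$ are preserved by small changes of $\Lambda$. A solution of $\Phi_\Lambda(Z)=b$ is *regular* if both $Z$ and $D\Phi_\Lambda(Z)$ are nonsingular.

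**Example 2.1.** Let $A$ be a linear operator on $\mathcal S^p$, and take $F(x,u)=Ax+u$, $G(x,u)=x$, and $x_0=\lambda_0=u_0=0$. Then $k=p$, and (1.1) is the variational inequality

$$-Ax-u\in N_K(x). \tag{2.2}$$

Its normal mapping is $\Phi_A(Z):=AZ_+-Z_-$. In the coordinates $(x',Z)$, where $x'=x-Z_+$, we have $H=(Ax'+\Phi_A(Z),x')$. Hence (U) holds iff $\Phi_A$ vanishes only at zero, and then $|\operatorname{ind}|=|\deg\Phi_A|$.

For $I\subset[n]$, define

$$\psi_I:=\sum_{J\subset[n],\ |J|=|I|}\det\left[\binom{i-1}{j-1}\right]_{i\in I,\,j\in J},\qquad \Psi_n:=\sum_{I\subset[n]}\psi_I\,\psi_{[n]\setminus I},$$

with $\psi_\emptyset=1$. Let $V_n$ be the cone of pairs of *complex* symmetric $n\times n$ matrices with $XY=0$. Its irreducible components are given by $\operatorname{rank}X\le r$ and $\operatorname{rank}Y\le n-r$, for $0\le r\le n$. Each has dimension $N$ [13, Sec. 3].

The two extreme components are linear spaces. For the others, the coefficients of the bidegree are the sums of $\psi_I\psi_{[n]\setminus I}$ over sets $I$ with $|I|=r$ and a prescribed sum of elements [9, Theorem 1.1, Proposition 2.1, and Sec. 4]. The ordinary degree is the sum of these coefficients [19]. Thus $V_n$ has degree $\Psi_n$.

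**Lemma 2.1.** *Let $\Lambda:\mathbb R^m\times\mathcal S^n\times\mathcal S^n\to\mathbb R^{m+N}$ be linear, $b\in\mathbb R^{m+N}$, and $\Sigma:=\{\xi\in\mathbb C^m\times V_n:\Lambda\xi=b\}$.*

(i) *Let $(w,X,Y)\in\Sigma$ be real, with $\operatorname{rank}X+\operatorname{rank}Y=n$. Then*
$$\mathcal T:=\{(\dot X,\dot Y)\in\mathcal S^n\times\mathcal S^n:\dot XY+X\dot Y=0\}$$
*has dimension $N$. If $\Lambda$ maps $\mathbb R^m\times\mathcal T$ onto $\mathbb R^{m+N}$, then it is injective on that space, and $(w,X,Y)$ is isolated in $\Sigma$.*

(ii) *The set $\Sigma$ has at most $\Psi_n$ isolated points. If it has exactly $\Psi_n$, then it has no other points, and $\Lambda$ vanishes on $\mathbb C^m\times V_n$ only at zero.*

**Proof.** In a suitable orthonormal basis, $X=\operatorname{diag}(X_1,0)$ and $Y=\operatorname{diag}(0,Y_2)$ with invertible $X_1,Y_2$. The equations of $\mathcal T$ are then

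$$\dot X_{22}=0,\qquad \dot Y_{11}=0,\qquad \dot X_{12}Y_2+X_1\dot Y_{12}=0.$$

This gives the dimension. Under the surjectivity assumption, the equations defining $\Sigma$ have an injective Jacobian at the point, over $\mathbb R$ and hence over $\mathbb C$. This proves (i).

For (ii), projectivize the cone $\mathbb C^m\times V_n\times\mathbb C$, with last coordinate $t$, and intersect it with the subspace $\Lambda\xi=tb$. A linear section of a pure-dimensional projective variety of degree $\Psi_n$ has at most $\Psi_n$ irreducible components [6, Example 12.3.1]. Every isolated point of $\Sigma$ is such a component. If there are $\Psi_n$ of them, the section has no further points, in particular none with $t=0$. □

**Proposition 2.1.** *Under (U), we have $|\operatorname{ind}|\le\Psi_k$.*

**Proof.** By (2.1), in suitable linear coordinates $H'$ has the form $(w,W)\mapsto\Lambda(w,W_+,W_-)$, where $W\in\mathcal S^k$ and $\Lambda$ is linear. This Lipschitz mapping sends $\{\det W=0\}$ to a null set. By Sard's theorem, almost every $b$ therefore has only preimages at which $W$ and the Jacobian are nonsingular. By Lemma 2.1 there are at most $\Psi_k$ such preimages, and each contributes $\pm1$ to the degree. □

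We next compute the growth of $\Psi_n$. The integral below also gives the volume of the trace-norm ball in $\mathcal S^n$, and its asymptotic evaluation is standard (cf. [10]).

**Proposition 2.2.** *We have*

$$\Psi_n=\frac{2^{n(n-1)/2}}{1!\,2!\cdots n!}\int_{\mathbb R^n}\prod_{a<b}|t_a-t_b|\;e^{-\sum_a|t_a|}\,dt=\Bigl(\frac\pi2\Bigr)^{n^2/2+o(n^2)}. \tag{2.3}$$

**Proof.** We use de Bruijn's Pfaffian argument [3]. For an even number of reals,

$$\prod_{i<j}\operatorname{sgn}(\xi_j-\xi_i)=\operatorname{Pf}[\operatorname{sgn}(\xi_j-\xi_i)].$$

For an odd number, append $+\infty$. Hence, for independent random variables $\xi_i$, the expectation of this product depends only on the numbers $\mathbb E\operatorname{sgn}(\xi_j-\xi_i)$.

These numbers are the same for binomial variables $\xi_i\sim\mathrm{Bin}(i-1,\frac12)$ and for gamma variables with densities $t^{i-1}e^{-t}/(i-1)!$. In both cases they equal

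$$2\,\mathbb P\{\mathrm{Bin}(i+j-1,\tfrac12)\ge i\}-1.$$

In the first case, this follows from $\xi_j-\xi_i+i-1\sim\mathrm{Bin}(i+j-2,\frac12)$. In the second, consider the first $i+j-1$ arrivals of two independent Poisson processes of rate one. Equating the two expectations of the product over $I$, with $|I|=r$, gives

$$2^{-\sum_{i\in I}(i-1)}\psi_I=\int_{0<t_1<\dots<t_r}\det\left[\frac{t_a^{i-1}}{(i-1)!}\right]_{a\in[r],\,i\in I}e^{-\sum_at_a}\,dt .$$

On the region $t_1<\dots<t_r<0<t_{r+1}<\dots<t_n$, expand $\det[t_a^{i-1}/(i-1)!]_{a,i\in[n]}$ along the first $r$ rows. Negating and reversing the first $r$ variables cancels the signs of this Laplace expansion. Integrating and summing over $r$ gives the first equality in (2.3).

Now substitute $t_a=\pi ns_a/2$. By the limit theorem for partition functions with a continuous confining potential [1, Theorem 2.6.1 and its proof], the integral in (2.3) equals $(\pi n/2)^Ne^{-cn^2+o(n^2)}$, where

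$$c=\min_\nu\left\{\frac\pi2\int|s|\,d\nu-\frac12\iint\log|s-s'|\,d\nu\,d\nu\right\}$$

and $\nu$ ranges over probability measures. Let $\nu$ be the Ullman law, the average over $t\in[0,1]$ of the arcsine laws on $[-t,t]$. Then

$$\int\log|s-s'|\,d\nu(s')=-1-\log2+\int_0^{\min(1,|s|)}\operatorname{arccosh}\frac{|s|}{t}\,dt\le\frac\pi2|s|-1-\log2,$$

with equality on $[-1,1]$. These conditions characterize the minimizer [14, Theorem I.3.3]. Since $\int|s|\,d\nu=1/\pi$, we get $c=\frac34+\frac12\log2$. It remains to use $\log(1!\cdots n!)=\frac12n^2\log n-\frac34n^2+o(n^2)$. □

## 3. Reduction to Coordinate Subspaces

A *cell* is a pair $(a,b)$ with $1\le a\le b\le n$. Its *row* is $a$ and its *level* is $b-a$. We regard the entries of $(X,Y)\in\mathcal S^n\times\mathcal S^n$ as coordinates indexed by colored cells, red for $X$ and blue for $Y$.

**Definition 3.1.** A *path with label $i$* starts at $(1,i)$, makes steps $(a,b)\to(a+1,b)$ or $(a,b)\to(a,b-1)$, and stops at level zero. A *system* consists of paths $P_1,\dots,P_n$ with labels $1,\dots,n$, each colored red or blue, such that paths of the same color are disjoint. The set $I$ of red labels is its *coloring*.

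The path $P_i$ has one cell on each of the levels $0,\dots,i-1$. Thus a system has $n-\ell$ colored cells on level $\ell$, and $N$ in total.

Among paths of one color, the row on a given level increases with the label. Indeed, the shorter of two paths starts in row one, and disjoint paths cannot change order. A system is therefore determined by its set of colored cells. We denote both by $\omega$, and write $\mathbb R^\omega$ for the corresponding coordinate subspace of $\mathcal S^n\times\mathcal S^n$.

There are $\binom{i-1}{j-1}$ paths from $(1,i)$ to $(j,j)$. By the determinant formula for disjoint paths [7], $\psi_I$ counts the disjoint families with labels in $I$. Hence *the number of systems is $\Psi_n$*. Deleting $P_n$ shows that

$$\Psi_n\le2^n\Psi_{n-1}. \tag{3.1}$$

**Lemma 3.1.** *Let $P$ be a path with label $i$.*

(i) *There is $c\in\mathbb R^i$ such that $ab+c_a+c_b$ is zero on $P$ and positive at all other cells with $b\le i$.*

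(ii) *Given nonzero reals $z_{ab}$, $(a,b)\in P$, there are unique $s\in\{\pm1\}$ and $w\in\mathbb R^i$ with $w_i>0$ and $z_{ab}=sw_aw_b$ on $P$. The sign $s$ is that of the level-zero entry.*

(iii) *If the cells are listed by increasing level, the Jacobian determinant of $w\mapsto(w_aw_b)_{(a,b)\in P}$ at a point with nonzero coordinates is*

$$2\,(-1)^{\sum_{(a,b)\in P}(a-1)}\ \frac{\prod_{(a,b)\in P}w_aw_b}{w_1\cdots w_i}. \tag{3.2}$$

(iv) *In (ii), suppose that $i\ge2$, $s=1$, and all entries on positive levels have the same sign $\eta$. If the level-one cell has row $a_1$, then $\operatorname{sgn}(w_1\cdots w_i)=\eta^{a_1}$.*

**Proof.** Write the cells as $(a_\ell,a_\ell+\ell)$, $0\le\ell<i$. The cells of levels $0,\dots,\ell$ involve exactly the indices $a_\ell,\dots,a_\ell+\ell$, so each cell introduces one new index. The equations in (i) and (ii) can therefore be solved successively. In (ii), the only freedom is the overall sign of $w$, which is fixed by $w_i>0$.

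For the inequality in (i), join $P$ to its mirror image. This gives a staircase from $(1,i)$ to $(i,1)$ on which $\varphi(a,b):=ab+c_a+c_b$ vanishes. Let $r_b$ be the row in which it passes from column $b+1$ to column $b$. Then

$$\varphi(a,b+1)-\varphi(a,b)=a-r_b.$$

Suppose that the staircase occupies columns $b',\dots,b''$ in row $a$. The difference above is positive for $b\ge b''$ and negative for $b<b'$. Hence $\varphi>0$ off the staircase.

For (iii), list the variables in their order of appearance. The Jacobian becomes triangular, and its determinant is (3.2) without the power of $-1$. The index introduced on level $\ell$ creates $\ell$ inversions if $a_\ell=a_{\ell-1}-1$, and none otherwise. Since $a_{i-1}=1$, the number of inversions is

$$\sum_{\ell\ge1}\ell(a_{\ell-1}-a_\ell)=\sum_{\ell\ge0}(a_\ell-1).$$

For (iv), the cells on positive levels form a spanning tree on $[i]$. Each of its edges joins an index at most $a_1$ to an index greater than $a_1$. Since $w_i>0$, the coordinates in the second group are positive, and those in the first have sign $\eta$. □

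Let $\mathcal U$ be the set of upper triangular matrices $R=[v_1,\dots,v_n]$ with positive diagonal. It is an open convex set in a space of dimension $N$. For $\delta>0$, put $M_\delta:=\operatorname{diag}(\delta^{-1},\dots,\delta^{-n})$.

**Lemma 3.2.** *Let $\tilde v_n,\dots,\tilde v_1$ be obtained from $v_n,\dots,v_1$ by Gram–Schmidt orthogonalization, without normalization, in the scalar product $v^TM_\delta v'$. As $\delta\downarrow0$, we have $\tilde v_i\to v_i$ in $C^1$ on compact subsets of $\mathcal U$.*

**Proof.** The vector $v_i$ is supported on $[i]$, and $\tilde v_j^TM_\delta\tilde v_j=v_j^TM_\delta\tilde v_j$. Therefore

$$\tilde v_i=v_i-\sum_{j>i}\delta^{j-i}\frac{\beta_{ij}}{\beta_{jj}}\tilde v_j,\qquad \beta_{ij}:=\sum_{a\le i}\delta^{i-a}(v_i)_a(\tilde v_j)_a .$$

By downward induction, these are rational functions of $(R,\delta)$ that are regular at $\delta=0$. There $\tilde v_i=v_i$ and $\beta_{ii}=(v_i)_i^2>0$. □

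Call a linear system $\Lambda^0z=b$ of $N$ equations on $\mathcal S^n\times\mathcal S^n$ *admissible* if, for every $\omega$, it has a unique solution $z^\omega\in\mathbb R^\omega$ and all $N$ coordinates of this solution are nonzero.

Apply Lemma 3.1(ii) to $z^\omega$ along each path. This gives signs $s_1,\dots,s_n$ and the columns of a matrix $w^\omega\in\mathcal U$. Define $\mu_\omega:\mathcal U\to\mathbb R^\omega$ by giving the cell $(a,b)$ of $P_i$ the value $s_iw_{ai}w_{bi}$. Then $\mu_\omega(w^\omega)=z^\omega$, and by (3.2),

$$J_\omega:=\det D(\Lambda^0\circ\mu_\omega)(w^\omega)\ne0.$$

Call $\omega$ *positive* if all $s_i=1$, that is, if the level-zero coordinates of $z^\omega$ on $\omega$ are positive.

**Proposition 3.1.** *Let $\Lambda^0z=b$ be admissible and $\rho>0$. There is a linear automorphism $L$ of $\mathcal S^n\times\mathcal S^n$ such that $\Lambda:=\Lambda^0L$ is proper and has the following properties.*

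(i) *All solutions of $\Phi_\Lambda(Z)=b$ are regular. They are in bijection $\omega\mapsto Z^\omega$ with the positive systems, and $\|L\iota(Z^\omega)-z^\omega\|<\rho$.*

(ii) *The sign of $J_\omega\det D\Phi_\Lambda(Z^\omega)$ depends only on the coloring of $\omega$.*

**Proof.** The points $z^\omega$ have distinct supports, so we may assume that their $\rho$-neighborhoods are disjoint. For a system with coloring $I$ and signs $s_i$, define

$$\Theta_\delta(R):=\Bigl(\sum_{i\in I}s_i\tilde v_i\tilde v_i^T,\ \sum_{i\notin I}s_i\tilde v_i\tilde v_i^T\Bigr),\qquad R\in\mathcal U.$$

Define $\Theta_0$ in the same way with $v_i$ in place of $\tilde v_i$. Let $Q_\delta(X,Y):=(X,M_\delta YM_\delta)$. By orthogonality, $Q_\delta\Theta_\delta(R)\in V_n$. Since the $\tilde v_i$ are independent, the ranks of its two components sum to $n$, and both components are positive semidefinite iff all $s_i=1$.

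*Construction of solutions.* Let $E_\varepsilon$ multiply the entries $(a,b)$ of both matrices by $\varepsilon^{ab}$. For a fixed $\omega$, take $c^i$ from Lemma 3.1(i) for $P_i$, and substitute $R_{ai}=\varepsilon^{c^i_a}w_{ai}$. This substitution preserves $\mathcal U$ and its orientation. The coordinate of $E_\varepsilon\Theta_0(R)$ at a colored cell $(a,b)$ is

$$\sum_i s_i\,\varepsilon^{ab+c^i_a+c^i_b}\,w_{ai}w_{bi},$$

where $i$ ranges over the labels $i\ge b$ of that color. As $\varepsilon\downarrow0$, this polynomial mapping converges coefficientwise to $\mu_\omega(w)$.

A solution with nonsingular Jacobian persists under $C^1$-small perturbations. We can therefore fix $\varepsilon>0$ so that, for every $\omega$, the equation $\Lambda^0E_\varepsilon\Theta_0(R)=b$ has a solution $R^\omega\in\mathcal U$ with Jacobian sign $\operatorname{sgn}J_\omega$ and $\|E_\varepsilon\Theta_0(R^\omega)-z^\omega\|<\rho$. By Lemma 3.2, the same holds for $\Theta_\delta$ when $\delta$ is small, at points $R^\omega_\delta\to R^\omega$.

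Put $L:=E_\varepsilon Q_\delta^{-1}$. The $\Psi_n$ points $Q_\delta\Theta_\delta(R^\omega_\delta)$ are distinct solutions of $\Lambda\xi=b$ in $V_n$. At each of them, the derivative of $Q_\delta\Theta_\delta$ takes values in $\mathcal T$, and its composition with $\Lambda$ is invertible. By Lemma 2.1, these points are isolated, there are no other solutions, and $\Lambda$ is proper. The positive-semidefinite pairs among them come exactly from the positive systems. We write these pairs as $\iota(Z^\omega)$.

*Orientation.* Fix $I$ and let all $s_i=1$. The two components of $\Theta_0(R)$ sum to $RR^T$, and $R\mapsto RR^T$ is a diffeomorphism of $\mathcal U$ onto the positive-definite cone. Thus $\Theta_0$ is an immersion. Choose a compact convex set $\mathcal B\subset\mathcal U$ containing all $R^\omega$ in its interior. For small $\delta$, the mapping $\Theta_\delta$ is an immersion on $\mathcal B$, and all $R^\omega_\delta$ lie in $\mathcal B$.

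Write $Q_\delta\Theta_\delta=\iota\circ Z_\delta$. The matrices $Z_\delta(R)$ are nonsingular, so the chain rule shows that $\det DZ_\delta$ does not vanish on $\mathcal B$. It therefore has a constant sign there. Differentiating

$$\Phi_\Lambda\circ Z_\delta=\Lambda^0E_\varepsilon\Theta_\delta$$

at $R^\omega_\delta$ proves regularity and (ii). There are finitely many colorings, so one $\delta$ serves for all. □

## 4. Signs of Solutions of the Reduced Equations

We now choose the admissible system. The next lemma is the step that prevents cancellation.

**Lemma 4.1.** *For every $n\ge1$, there are a proper $\Lambda$, a vector $b$, a linear function $g$ on $\mathcal S^n\times\mathcal S^n$, and a bounded open interval with the following properties.*

(i) *The equation $\Phi_\Lambda(Z)=b$ has finitely many solutions, all regular, and $g\circ\iota$ takes distinct values at them.*

(ii) *At least $16^{-n}n^{-3}\Psi_n$ solutions have their values in the interval, and $\det D\Phi_\Lambda$ has the same sign at all solutions with values there.*

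**Proof.** *The nodes.* Assign a number $\tau_v$ to each colored cell $v$, positive for blue cells and negative for red cells, as follows. On levels zero and one, let $|\tau_v|$ increase strictly with the row for each color and level. For a cell with row $a$ and level $\ell\ge2$, let $|\tau_v|=\alpha_\ell+a$, where $\alpha_\ell>0$. Choose the nodes on levels zero and one, together with the $\alpha_\ell$ and the number $1$, to be linearly independent over $\mathbb Q$.

Put $\tau(\omega):=\sum_{v\in\omega}\tau_v$. This number determines the colored cells of $\omega$ on levels zero and one. It also determines the number of cells of each color on every level, since the total on level $\ell$ is $n-\ell$. Thus $\tau(\omega)$ determines, and is determined by, the following data:

(a) the coloring;

(b) the cells of each path on levels zero and one;

(c) the sum of the blue rows minus the sum of the red rows on levels $\ell\ge2$.

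There are $2^n$ colorings and at most $4^n$ sets of colored cells on level zero. Given these, there are at most $2^n$ choices on level one and at most $N(n-1)+1\le n^3$ values in (c). Hence some class

$$\Omega:=\{\omega:\tau(\omega)=\tau_*\}$$

has at least $16^{-n}n^{-3}\Psi_n$ members. The parity of the sum of all rows is constant on $\Omega$.

*The equations.* For signs $e_v$ specified below, let $\Lambda^0z=b$ consist of the equations

$$\sum_{v\text{ of level }\ell}e_v\tau_v^{\,j}z_v=\begin{cases}0,&0\le j<n-\ell-1,\\ 1,&j=n-\ell-1,\end{cases}\qquad 0\le\ell<n. \tag{4.1}$$

On $\mathbb R^\omega$, they split into square Vandermonde systems with distinct nodes. Their solution is

$$e_vz_v^\omega=\prod_{v'}(\tau_v-\tau_{v'})^{-1}, \tag{4.2}$$

where $v'$ ranges over the other cells of $\omega$ on the level of $v$. Thus (4.1) is admissible. Define

$$g^0(z):=\sum_{\ell=0}^{n-1}\ \sum_{v\text{ of level }\ell}e_v\tau_v^{\,n-\ell}z_v.$$

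The divided difference of $t^m$ at $m$ nodes is the sum of the nodes. Therefore

$$g^0(z^\omega)=\tau(\omega)\quad\text{for every system }\omega. \tag{4.3}$$

*The signs.* All members of $\Omega$ have the same colored cells on level zero. By (4.2), we can choose the $e_v$ on this level so that every member of $\Omega$ is positive. On each level $\ell\ge1$, take $e_v=1$ for blue cells and $e_v=(-1)^{n-\ell-1}$ for red cells.

Let $\nu_i$ be the number of labels greater than $i$ with the color of $P_i$. The sign of the product in (4.2) is the parity sign of the number of larger nodes. For a cell of $P_i$ on level $\ell$, this number is $\nu_i$ if $P_i$ is blue, and $n-\ell-1-\nu_i$ if $P_i$ is red. Hence all entries of $z^\omega$ along $P_i$ on positive levels have the same sign $\eta_i:=(-1)^{\nu_i}$.

Order the coordinates of $\mathbb R^\omega$ by label and then by level. The relative order of the nodes on each level depends only on the coloring. The same is true of the factors $e_v$ on positive levels, and those on level zero are common to $\Omega$. Thus $\det(\Lambda^0|_{\mathbb R^\omega})$ has a constant sign on $\Omega$.

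For $\omega\in\Omega$, Lemma 3.1(iii) and (iv) give

$$\operatorname{sgn}\det D\mu_\omega(w^\omega)=(-1)^{\sum_{v\in\omega}(\operatorname{row}(v)-1)}\prod_{i=2}^n\eta_i^{\,i-1+a_1(i)},$$

where $a_1(i)$ is the row of $P_i$ on level one. By (a)–(c), this is also constant on $\Omega$. Hence $\operatorname{sgn}J_\omega$ is constant on $\Omega$.

*Conclusion.* Choose an open interval around $\tau_*$ whose closure contains no other value $\tau(\omega)$. Apply Proposition 3.1 with a small $\rho$, and put $g:=g^0L$. By (4.3), the solutions with values in the interval are exactly the $Z^\omega$, $\omega\in\Omega$, and no value is an endpoint. These systems have one coloring, so their Jacobian signs agree by Proposition 3.1(ii). Finally, a small perturbation of $g$ makes the values at all solutions distinct. □

One more row and column turn a partial signed count into a degree.

**Lemma 4.2.** *Let $\Lambda$ be proper, and suppose that the solutions $Z^1,\dots,Z^m$ of $\Phi_\Lambda(Z)=b$ are all regular. Let $g$ be linear, $\gamma:=g\circ\iota$, and $\theta\notin\{\gamma(Z^1),\dots,\gamma(Z^m)\}$. On $\mathcal S^{n+1}\times\mathcal S^{n+1}$, define*

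$$\Lambda_\theta\left(\begin{bmatrix}X&x\\x^T&t\end{bmatrix},\begin{bmatrix}Y&y\\y^T&s\end{bmatrix}\right):=\bigl(\Lambda(X,Y)-tb,\ \ g(X,Y)-\theta t-s,\ \ x\bigr).$$

*Then $\Lambda_\theta$ is proper and, up to a sign independent of $\theta$,*

$$\deg\Phi_{\Lambda_\theta}=\sum_{j:\ \gamma(Z^j)>\theta}\operatorname{sgn}\det D\Phi_\Lambda(Z^j). \tag{4.4}$$

**Proof.** Consider a complementary positive-semidefinite pair mapped to $(0,e,0)$, where $e\in\{0,1\}$. Since $x=0$, complementarity gives $XY=0$ and $ts=0$.

If $t=0$, properness of $\Lambda$ gives $X=Y=0$. Then $y=0$ and $s=-e$, so $e=0$ and the pair is zero.

If $t>0$, then $s=0$ and $y=0$. Moreover, $X-Y=tZ^j$ for some $j$, and $t(\gamma(Z^j)-\theta)=e$. This forces $e=1$ and $\gamma(Z^j)>\theta$.

Hence $\Lambda_\theta$ is proper, and the preimages of $(0,1,0)$ are the nonsingular matrices $\operatorname{diag}(tZ^j,t)$ with $t=(\gamma(Z^j)-\theta)^{-1}>0$.

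At such a matrix, the derivative of $\iota$ preserves the splitting into block-diagonal and off-diagonal parts. This follows from equivariance under conjugation by $\operatorname{diag}(I_n,-1)$. Differentiating complementarity gives $Y\dot x+t\dot y=0$. The off-diagonal variation of the argument is thus $\dot x-\dot y=(I_n+Y/t)\dot x$, so the off-diagonal part of the Jacobian has positive determinant.

The block-diagonal part has determinant

$$\det\begin{bmatrix}D\Phi_\Lambda(Z^j)&-b\\ D\gamma(Z^j)&-\theta\end{bmatrix}=(\gamma(Z^j)-\theta)\det D\Phi_\Lambda(Z^j).$$

Here we used Euler's identities $D\Phi_\Lambda(Z^j)Z^j=b$ and $D\gamma(Z^j)Z^j=\gamma(Z^j)$. Summing the signs gives (4.4). □

## 5. Index of the Original Generalized Equations

We can now state the main result.

**Theorem 5.1.** *Let $K=\mathcal S^p_+$, $p\ge2$.*

(i) *Every solution of (1.1) satisfying (U) has $|\operatorname{ind}|\le\Psi_k\le\Psi_p$.*

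(ii) *For every integer $m$ with $0\le m\le32^{-p}p^{-3}\Psi_p$, there is a linear operator $A$ on $\mathcal S^p$ such that the zero solution of (2.2) at $u=0$ satisfies (U) and has $|\operatorname{ind}|=m$.*

*In particular, the largest value of $|\operatorname{ind}|$ under (U) is $(\pi/2)^{p^2/2+o(p^2)}$.*

**Proof.** The first inequality in (i) is Proposition 2.1. The sequence $\Psi_n$ is increasing, since any system of order $n-1$ extends by the path down column $n$.

For (ii), apply Lemmas 4.1 and 4.2 with $n=p-1$. The sum (4.4) is zero for large $\theta$, and it changes by $\pm1$ whenever $\theta$ passes a value $\gamma(Z^j)$. Across the interval of Lemma 4.1, it changes by at least $16^{-n}n^{-3}\Psi_n$ in absolute value. Its absolute value therefore takes every integer value between zero and

$$\tfrac12\,16^{-n}n^{-3}\Psi_n\ \ge\ 32^{-p}p^{-3}\Psi_p,$$

where we used (3.1).

Choose $\theta$ with $|\deg\Phi_{\Lambda_\theta}|=m$, and write $\Lambda_\theta(X,Y)=A_1X-A_2Y$ for $X,Y\in\mathcal S^p$. A small perturbation makes $A_2$ invertible and preserves properness and degree. For $A:=A_2^{-1}A_1$, Example 2.1 gives (ii). The last assertion follows from Proposition 2.2. □

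The resulting splitting cannot be removed by higher-order terms or by small changes of the linear part.

**Corollary 5.1.** *Let $A$ and $m\ge1$ be as in Theorem 5.1(ii). Let $F:\mathcal S^p\to\mathcal S^p$ be of class $C^1$, with $F(0)=0$ and $DF(0)$ sufficiently close to $A$. There are a neighborhood $\mathcal N$ of zero and $\kappa>0$ such that the variational inequality*

$$-F(x)-u\in N_K(x)$$

*has the following properties.*

(i) *For every sufficiently small $u$, it has a solution in $\mathcal N$, and all its solutions in $\mathcal N$ satisfy $\|x\|\le\kappa\|u\|$.*

(ii) *For almost every sufficiently small $u$, it has at least $m$ strictly complementary solutions in $\mathcal N$, each lying on a locally unique $C^1$ branch.*

**Proof.** Condition (U) and the index are stable under small changes of $A$. The estimate in (i) is then [15, Theorem 5.1].

Solutions correspond bijectively, through $x=Z_+$, to solutions of $F(Z_+)-Z_-=-u$. On a small ball and for small $u$, this equation has degree $\pm m$, which gives existence. The image of $\{\det Z=0\}$ is null, and so is the set of critical values on its complement. For $-u$ outside these sets, every solution contributes $\pm1$ to the degree, so there are at least $m$ solutions. Each has a nonsingular $Z$, which is strict complementarity, and the implicit function theorem applies to it. □

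When $A$ is self-adjoint, (2.2) is the optimality system of a quadratic function on $K$. A complementarity gap function transfers the lower bound to this case, at the cost of doubling the order.

**Theorem 5.2.** *Let $p=2r+1$, $r\ge2$. There is a quadratic form $f$ on $\mathcal S^p$ such that the zero solution of $-\nabla f(x)\in N_K(x)$ satisfies (U) and*

$$|\operatorname{ind}|\ge\lfloor32^{-r}r^{-3}\Psi_r\rfloor-1.$$

*As $p\to\infty$, the right-hand side is $(\pi/2)^{p^2/8+o(p^2)}$.*

**Proof.** Take $A$ on $\mathcal S^r$ from Theorem 5.1(ii), with $m=\lfloor32^{-r}r^{-3}\Psi_r\rfloor$. Choose $d$ so that all solutions of $\Phi_A(Z)=-d$ are regular. Their number $M$ is finite and at least $m$.

For $W\in\mathcal S^p$, let $X,Y,t$ be its diagonal blocks of orders $r,r,1$, and let $W_{\rm off}$ be the remaining part. Put

$$q(W):=\langle X,Y\rangle+\|Y-AX-td\|^2+\|W_{\rm off}\|^2 .$$

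On $K_1:=\{W\succeq0:\operatorname{tr}W=1\}$, the form $q$ is nonnegative and has exactly $M$ zeros, all with $t>0$. It has finitely many stationary values on $K_1$, by the semialgebraic Sard theorem applied to each fixed-rank stratum. Choose $\rho>0$ below all positive stationary values, and set

$$f(W):=q(W)-\rho(\operatorname{tr}W)^2 .$$

Let $\Phi(Z):=\nabla f(Z_+)-Z_-$. For $e\in\{0,1\}$, a nonzero stationary point of $f+e\operatorname{tr}$ on $K$ has the form $sW_1$, where $s>0$, the point $W_1$ is stationary for $q$ on $K_1$, and

$$2s(q(W_1)-\rho)+e=0.$$

For $e=0$ there is no such point, so (U) holds. For $e=1$, these points are the $M$ zeros of $q$ on $K$ with trace $1/(2\rho)$. Thus $\Phi(Z)=-I_p$ has $M+1$ solutions. One is $Z=-I_p$, where $D\Phi$ is the identity. We show that the Jacobian determinant is negative at each of the others.

Let $W=\operatorname{diag}(X,Y,t)$ be one of the $M$ points. The corresponding $Z$ has $Z_+=W$ and $Z_-=\nabla q(W)=\operatorname{diag}(Y,X,0)$, so it is nonsingular. Let $\Pi$ be the derivative of the projection at $Z$. It is self-adjoint and positive semidefinite. Let $\Pi_0$ be its restriction to its range $T$.

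The operator $D\Phi=(\nabla^2f)\Pi+\mathrm{Id}-\Pi$ is block triangular with respect to $T\oplus T^\perp$. Hence $\det D\Phi$ has the sign of the determinant of the quadratic form $\chi(h)-2\rho(\operatorname{tr}h)^2$ on $T$, where

$$\chi(h):=\langle h,\nabla^2q\,h\rangle+\langle h,(\Pi_0^{-1}-\mathrm{Id})h\rangle .$$

For $h\in T$, put $Z(s):=Z+s\Pi_0^{-1}h$. Differentiating the identity $\langle Z(s)_-,\frac{d}{ds}Z(s)_+\rangle=0$ shows that

$$\chi(h)=\frac{d^2}{ds^2}\,q(Z(s)_+)\Big|_{s=0}\ge0 .$$

Suppose that $\chi(h)=0$. Then all three nonnegative terms of $q(Z(s)_+)$ are $o(s^2)$. For positive-semidefinite matrices, $\|XY\|^2\le\|X\|\,\|Y\|\langle X,Y\rangle$. The blocks of $h$ therefore satisfy

$$h_{\rm off}=0,\qquad \dot Y-A\dot X=\dot t\,d,\qquad \dot XY+X\dot Y=0 .$$

By regularity and Lemma 2.1(i), $h=(\dot t/t)W$. Conversely, $W=\Pi Z\in T$ and $\chi(W)=0$. The kernel of $\chi$ is thus the line through $W$.

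Split $T$ into this line and its trace-zero subspace. The form $\chi-2\rho\operatorname{tr}^2$ is negative on the line, positive definite on the subspace, and has no cross term. Its determinant is negative. Hence $\deg\Phi=1-M$, and Example 2.1 completes the proof. □

**Remark 5.1.** Theorem 5.1 leaves a factor $2^{O(p)}$ undetermined. For optimality systems, our bounds place the coefficient of $p^2$ in the exponent of $\pi/2$ between $1/8$ and $1/2$, and we do not know its value.

## REFERENCES

1. G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, Cambridge (2010).
2. J. F. Bonnans, R. Cominetti, and A. Shapiro, "Sensitivity analysis of optimization problems under second order regular constraints," *Math. Oper. Res.*, **23**, 806–831 (1998).
3. N. G. de Bruijn, "On some multiple integrals involving determinants," *J. Indian Math. Soc.*, **19**, 133–151 (1955).
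4. A. Conca, "Gröbner bases of ideals of minors of a symmetric matrix," *J. Algebra*, **166**, 406–421 (1994).
5. H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies," *SIAM J. Appl. Algebra Geom.*, **2**, 126–139 (2018).
6. W. Fulton, *Intersection Theory*, 2nd ed., Springer-Verlag, Berlin (1998).
7. I. Gessel and G. Viennot, "Binomial determinants, paths, and hook length formulae," *Adv. Math.*, **58**, 300–321 (1985).
8. M. S. Gowda, "Applications of degree theory to linear complementarity problems," *Math. Oper. Res.*, **18**, 868–879 (1993).
9. H.-C. Graf von Bothmer and K. Ranestad, "A general formula for the algebraic degree in semidefinite programming," *Bull. London Math. Soc.*, **41**, 193–197 (2009).
10. Z. Kabluchko, J. Prochno, and C. Thäle, "Intersection of unit balls in classical matrix ensembles," *Israel J. Math.*, **239**, 129–172 (2020).
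11. A. G. Khovanskii, "Index of a polynomial vector field," *Funct. Anal. Appl.*, **13**, 38–45 (1979).
12. W. D. Morris, Jr., "On the maximum degree of an LCP map," *Math. Oper. Res.*, **15**, 423–429 (1990).
13. J. Nie, K. Ranestad, and B. Sturmfels, "The algebraic degree of semidefinite programming," *Math. Program.*, **122**, 379–405 (2010).
14. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer-Verlag, Berlin (1997).
15. A. Shapiro, "Sensitivity analysis of generalized equations," *J. Math. Sci.*, **115**, 2554–2565 (2003).
16. E. Soprunova and F. Sottile, "Lower bounds for real solutions to sparse polynomial systems," *Adv. Math.*, **204**, 116–151 (2006).
17. B. Sturmfels, "On the number of real roots of a sparse polynomial system," In: *Hamiltonian and Gradient Flows, Algorithms and Control*, Fields Inst. Commun., Vol. 3, Amer. Math. Soc., Providence (1994), pp. 137–143.
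18. D. Sun and J. Sun, "Semismooth matrix-valued functions," *Math. Oper. Res.*, **27**, 150–169 (2002).
19. B. L. van der Waerden, "On varieties in multiple-projective spaces," *Indag. Math.*, **40**, 303–312 (1978).
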